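# Exact round complexity of averaging and projection methods for optimization with nonidentical constraints over digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ agents that minimize a sum of private convex functions over the intersection of private compact convex sets in $\mathbb R^n$. The intersection is assumed regular with constant $R$. We study methods in which every transmitted point results from convex averaging, a gradient step, and a projection onto the sender's set. For every strongly connected digraph, their round complexity is determined up to absolute constants. For $R\ge2$, $n\ge4$, and small tolerance $\varepsilon$, it is $R^2H\Phi$. Here $\Phi$ scales as $\varepsilon^{-2}$ for convex and $\varepsilon^{-1}$ for strongly convex objectives, and $H$ is an effective resistance. For projected push-sum with given weights and self-weights bounded below by a constant, $H$ is the largest resistance of the stationary flow. For the best weights chosen in advance, it is a minimum over circulations of a maximum over pairs of agents. For state-dependent weights, the minimum and maximum are exchanged. A new randomized local rule attains this last bound in expectation, with $n+2$ numbers per message and without identifiers or out-degrees. On time-varying digraphs with known flooding time $d$, it needs $O(R^2d^2\Phi)$ rounds.

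**Key words:** Distributed optimization; Nonidentical constraints; Push-sum; Effective resistance; Lower bounds

## 1 Introduction

The standard way to handle private constraints in a network is to let each agent average its neighbors' estimates, take a gradient step, and project onto its own set. Nedić et al. (2010) introduced this scheme for balanced graphs. It was extended to unbalanced digraphs with row-stochastic weights by Mai and Abed (2019). Push-sum versions were developed by Zimmermann et al. (2020) and Yu et al. (2021). The starting point of this paper is the simple projected push-sum iteration of Xu et al. (2023) for $N$ nonidentical sets. They analyzed its asymptotic convergence using constraint regularity and found it faster than the row-stochastic method in a simulation.

These results leave open how the number of rounds depends on the network and the constraints, and how much can be gained from better steps or weights. Known rates include those of Nedić and Liu (2014) for constrained consensus and of Yu et al. (2021) for optimization. On time-varying digraphs, the general push-sum estimates have constants exponential in $N$, even without constraints (Nedić and Olshevsky, 2015; Lin and Liu, 2022). Optimal rates or lower bounds are available for problems without private sets (Scaman et al., 2019; Liang et al., 2023; Wu et al., 2026) and for affine constraints (Yarmoshik et al., 2026). We know of no earlier matching bounds for nonidentical convex sets on an arbitrary given digraph.

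This paper gives such bounds for the class of *average-and-project* methods (Definition 1). Let $r_F(k,l)$ be the effective resistance between agents $k$ and $l$ in a unit circulation $F$, and let $d$ be the diameter. For regularity constant $R\ge2$, dimension at least four, and small tolerance, the complexity is $\Theta(R^2H\Phi)$, with $H$ as follows.

| Weights | $H$ | Range |
|---|---|---|
| Given push-sum matrix $B$, self-weights at least a constant | $\max_{k,l}r_{F}(k,l)$, $F$ the stationary flow | from $N$ to exponential in $N$ or more |
| Best choice made in advance | $\min_F\max_{k,l}r_F(k,l)$ | between $N$ and $8Nd$ |
| Best state-dependent choice | $\max_{k,l}\min_Fr_F(k,l)$ | between $d$ and $2d^2$ |

There are two main ingredients. The first is a four-dimensional instance on which no choice of step sizes helps, although all agents know the objective and it is linear or an isotropic quadratic. The second is an algorithm that replaces the push-sum mass by a certificate of progress. Using only received messages and upper bounds on the parameters, it does as well as the best circulation for every pair of agents simultaneously. Its bound is also polynomial on time-varying digraphs.

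Several tools come from earlier work. Certificates are combined by the optimal quadratic averaging of Drusvyatskiy et al. (2018); see also Bubeck et al. (2015). Spreading a monotone certificate through a network is the principle of constraints consensus (Notarstefano and Bullo, 2011). Mosk-Aoyama and Shah (2008) used minima of exponential variables for aggregation. Lau et al. (2022) optimized the spectral gap of a digraph over circulations. Lemma 3 adapts the last-iterate technique of Zamani and Glineur (2023).

## 2 Preliminaries

All digraphs have nodes $1,\dots,N$, with $N\ge2$, and a loop at every node. Unless stated otherwise, $\mathcal G$ is fixed and strongly connected, with directed diameter $d$. For scalars or vectors $\phi=(\phi_1,\dots,\phi_N)$, write $\Delta(\phi)=\max_{i,j}\|\phi_i-\phi_j\|$.

We use two elementary facts. For a closed convex set $C$ and $u\in C$,
$$\|P_Cv-u\|^2\le\|v-u\|^2-\|P_Cv-v\|^2.\tag{1}$$
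For a probability vector $w$, $v=\sum_jw_j\phi_j$, and any $i$,
$$\sum_jw_j\|\phi_j-v\|^2=\frac12\sum_{j,k}w_jw_k\|\phi_j-\phi_k\|^2\ge w_i\sum_jw_j\|\phi_i-\phi_j\|^2.\tag{2}$$

For a nonnegative matrix $F$, regard $F_{ij}$ as a flow on the edge $j\to i$. For $k\ne l$, define the energy and the effective resistance by
$$E_F(\phi)=\frac12\sum_{i,j}F_{ij}\|\phi_i-\phi_j\|^2,\qquad \frac1{r_F(k,l)}=\min_{\substack{\phi\in[0,1]^N\\ \phi_k=1,\ \phi_l=0}}E_F(\phi).\tag{3}$$
If $r_F(k,l)$ is finite, then scaling, truncation, and summation over coordinates give, for all scalar or vector $\phi$,
$$\|\phi_k-\phi_l\|^2\le r_F(k,l)E_F(\phi).\tag{4}$$

Let $\mathcal C$ be the set of *unit circulations*: nonnegative matrices supported on the edges, with total sum $1$, whose inflow and outflow agree at each node. A *weight matrix* $B$ is irreducible, column-stochastic, and supported on the edges. If $\pi$ is its stationary probability vector, then $F^B=B\operatorname{diag}(\pi)\in\mathcal C$. Set
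$$H(B)=\max_{k\ne l}r_{F^B}(k,l),\quad H^+=\min_{F\in\mathcal C}\max_{k\ne l}r_F(k,l),\quad H^-=\max_{k\ne l}\min_{F\in\mathcal C}r_F(k,l).\tag{5}$$
Clearly $H^-\le H^+\le H(B)$.

**Lemma 1** Let $d_0$ be the diameter of $\mathcal G$ when directions are ignored.

(1) $H(B)\ge1/\min_i\pi_i$ and $H^+\ge N$.

(2) $\max\{d,2d_0^2\}\le H^-\le2d^2$.

(3) $H^+\le8Nd$, and some weight matrix has $B_{ii}\ge1/2$ for all $i$ and $H(B)=2H^+$.

**Proof** (1) The energy of the indicator of a node is at most the outflow of that node. The outflows sum to $1$, and for $F^B$ they equal $\pi_i$.

(2) Let $l$ be at distance $d$ from $k$. The out-balls of radii $0,\dots,d-1$ about $k$ have disjoint sets of outgoing edges. For any $F\in\mathcal C$, one of them therefore has outflow at most $1/d$. The energy of its indicator equals this outflow, so $r_F(k,l)\ge d$. The undirected distance from a node has energy at most $1/2$, which gives $H^-\ge2d_0^2$.

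For the upper bound, take any pair $k,l$. Join shortest paths $k\to l$ and $l\to k$, of lengths $d_1$ and $d_2$, and put flow $1/(d_1+d_2)$ on each step. By Cauchy–Schwarz, $E_F(\phi)\ge(\phi_k-\phi_l)^2/(2d_1d_2)$.

(3) Take a shortest-path out-tree, and let $N_v$ be the size of the subtree at $v$. Send a unit flow from the root, where a node $v$ receiving $\iota_v$ gives $\iota_c=\iota_vN_c/(N_v-1)$ to each child $c$. Then
$$\frac1{\iota_c}=\frac{N_v-1}{\iota_v}-\frac{N_c-1}{\iota_c}.$$
Hence $\sum1/\iota_c\le2N$ along the tree path between any two nodes. Return the flow of each leaf to the root along a shortest path. The resulting circulation $F$ has total sum at most $2d$, and Cauchy–Schwarz gives $\Delta(\phi)^2\le4NE_F(\phi)$. Normalization yields $H^+\le8Nd$.

Finally, let $F$ attain $H^+$, with column sums $\pi$. Its support is connected and carries a circulation, so it is strongly connected. The matrix $B=\frac12(I+F\operatorname{diag}(\pi)^{-1})$ satisfies $E_{F^B}=E_F/2$. □

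**Lemma 2** Let $B$ be a weight matrix, $H=H(B)$, and $p(t+1)=Bp(t)$, where $p(0)$ is a probability vector.

(1) $\sum_{t<T}p_i(t)\le(T+H)\pi_i$ for all $i$ and $T$.

(2) Suppose $B_{ii}\ge\beta>0$ for all $i$, and put $\Lambda=2\lceil H/\beta\rceil$. For $t\ge\Lambda$ we have $p_i(t)\ge1/\Lambda$. Moreover, for any vectors $y_j$ and $v_i=\sum_jB_{ij}p_j(t)y_j/p_i(t+1)$,
$$\sum_{i,j}B_{ij}p_j(t)\|y_j-v_i\|^2\ge\Delta(y)^2/\Lambda.\tag{6}$$

**Proof** Write $E=E_{F^B}$. The row-stochastic matrix $Q_{ij}=B_{ij}\pi_j/\pi_i$ maps the vector $p(t)/\pi$ to $p(t+1)/\pi$.

(1) For $\omega=\sum_{t<T}p(t)/\pi$,
$$\frac{\Delta(\omega)^2}{H}\le E(\omega)=\sum_i\pi_i\omega_i(\omega-Q\omega)_i=\sum_i\omega_i\big(p_i(0)-p_i(T)\big)\le\Delta(\omega).$$
Thus $\Delta(\omega)\le H$, while the $\pi$-mean of $\omega$ is $T$.

(2) Put $\phi(t)=p(t)/\pi-1$ and $A_t=\sum_i\pi_i\phi_i(t)^2$. By (2) and (4),
$$A_t-A_{t+1}\ge2\beta E(\phi(t))\ge4\Delta(\phi(t))^2/\Lambda.$$
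Since $\sum_i\pi_i\phi_i=0$ and $\sum_i\pi_i|\phi_i|\le2$, we have $A_t\le\Delta(\phi(t))$. Hence $1/A_{t+1}\ge1/A_t+4/\Lambda$ as long as $A_{t+1}>0$, and so $A_{\Lambda/2}\le1/2$.

The ranges of the vectors $\phi(t)$ are nested. Summing the displayed inequality over $\Lambda/2\le t<\Lambda$ therefore gives $\Delta(\phi(\Lambda))\le1/2$. For $t\ge\Lambda$, all ratios $p_i(t)/\pi_i$ thus lie in one interval of length $1/2$ containing $1$. Consequently,
$$p_i(t)\ge\pi_i/2\ge1/\Lambda,\qquad B_{ii}p_i(t)/p_i(t+1)\ge\beta/2.$$
By (2), the left side of (6) is at least $\beta E(y)/2$, and (4) finishes the proof. □

The next lemma will serve both algorithms. The symbol $\mathbb E_t$ denotes expectation conditional on the history up to step $t$.

**Lemma 3** Let $f$ be convex and continuous on a compact convex set $Y$, with minimizer $y^*$ and minimum $f^*$. For $K\ge4$ and $G,D,\delta>0$, put
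$$M=\lceil K/\delta^2\rceil,\quad L_t=2K+M-t,\quad\gamma=\frac{D}{4G\sqrt K\,L_0^{3/2}},\quad a_t=\gamma(2L_t-1).$$
Let the convex functions $V_t:Y\to[0,\infty)$ and the points $s_t\in Y$ be determined by the history up to step $t$. Suppose $\mathbb EV_0(y^*)\le D^2$. Suppose also that, for $t<M$ and every $u\in Y$ determined by that history,
$$\mathbb E_tV_{t+1}(u)\le V_t(u)-\frac{V_t(s_t)}K-2a_t\big(f(s_t)-f(u)\big)+3KG^2a_t^2.\tag{7}$$
Then some random $u\in Y$ satisfies $\mathbb Ef(u)-f^*\le4GD\delta$ and $\mathbb EV_M(u)\le4D^2\delta^2$.

**Proof** Let $S_t=\gamma L_t^2$, so that $S_{t+1}=S_t-a_t$ and $\theta_t:=a_t/S_t\le1/K$. Starting from $u_0=y^*$ and $\psi_0=0$, define
$$u_{t+1}=(1-\theta_t)u_t+\theta_ts_t,\qquad\psi_{t+1}=(1-\theta_t)\psi_t+\theta_t\big(f(s_t)-f^*\big).$$
Convexity gives $0\le f(u_t)-f^*\le\psi_t$, and then
$$a_t\big(f(s_t)-f(u_{t+1})\big)\ge S_{t+1}(\psi_{t+1}-\psi_t),\qquad V_t(u_{t+1})-\frac{V_t(s_t)}K\le\frac{S_{t+1}}{S_t}V_t(u_t).$$
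Apply (7) with $u=u_{t+1}$, divide by $S_{t+1}$, and sum. Since $a_t^2/S_{t+1}\le5\gamma$,
$$\mathbb E\left[\frac{V_M(u_M)}{S_M}+2\psi_M\right]\le\frac{D^2}{\gamma L_0^2}+16KG^2\gamma L_0=8GD\sqrt{K/L_0}.$$
Thus $\mathbb E\psi_M\le4GD\delta$. As $S_M=4K^2\gamma$, we also get $\mathbb EV_M(u_M)\le8D^2K^2/L_0^2\le4D^2\delta^2$. □

## 3 Main results

### 3.1 Problem formulation

Agent $i$ holds a function $f_i$, a set $Y_i\subset\mathbb R^n$, and an initial point $y_i(0)\in Y_i$. The problem is
$$\min_y\ f(y)=\sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad y\in Y=\bigcap_{i=1}^NY_i.\tag{8}$$
Let $X$ be the convex hull of $\bigcup_iY_i$.

**Assumption 1** The sets $Y_i$ are compact and convex, and $Y\ne\varnothing$. Each $f_i$ is convex and differentiable, with $\|\nabla f_i\|\le G_i$ on $X$, where $G_i>0$. We write $G=\sum_iG_i$.

**Assumption 2** For a constant $R\ge1$,
$$\operatorname{dist}(y,Y)\le R\max_k\operatorname{dist}(y,Y_k)\qquad\text{for all }y\in\textstyle\bigcup_iY_i.\tag{9}$$

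**Remark 1** Condition (9) is inequality (2) of Xu et al. (2023), where it is attributed to compactness. It must be assumed separately, since it fails for two externally tangent discs. It implies that, if $y_i\in Y_i$ for all $i$, then
$$\|y_i-P_Yy_1\|\le(R+1)\Delta(y)\le2R\Delta(y).\tag{10}$$

The error of a point $y\in X$ is
$$\operatorname{err}(y)=f(P_Yy)-f^*+G\operatorname{dist}(y,Y).$$
It bounds both $|f(y)-f^*|$ and $G\operatorname{dist}(y,Y)$. We consider two classes of instances satisfying Assumptions 1 and 2:

- **(C)** $\operatorname{diam}X\le D$. Here $\Phi=(GD/\varepsilon)^2$.
- **(S)** $f$ is $\mu$-strongly convex on $X$. Here $\Phi=G^2/(\mu\varepsilon)$.

A method *solves* a class in $T$ rounds if its outputs $\hat y_i$ satisfy $\mathbb E\max_i\operatorname{err}(\hat y_i)\le\varepsilon$ on every instance, for all initial points. It may be tuned to the graph and to the parameters of the class.

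### 3.2 Distributed algorithms

**Definition 1** In an *average-and-project* (AP) method, agent $i$ owns its initial point and may create finitely many further points of the form
$$P_{Y_i}\Big(\sum_kw_kz_k-g\Big).\tag{11}$$
Here the $z_k$ are points that it owns or has received, $w$ is a probability vector, and $g$ is any nonnegative combination of gradients of $f_1,\dots,f_N$ at points of $X$. In each round, an agent may send points of its own to its out-neighbors. At the end it outputs a point of its own. All choices may use randomness and arbitrary side information.

The method is *prescheduled* if the choice of which points to combine, their weights, and which points to output is deterministic and independent of the instance. The vectors $g$ remain unrestricted.

This definition allows memory, delays, local iterations, token passing, and adaptive step sizes. It includes the projected method of Nedić et al. (2010) and the row-stochastic projected method of Mai and Abed (2019). It also includes the projected push-sum algorithm of Xu et al. (2023):
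$$\begin{aligned}
x_i(t+1)&=\sum_jB_{ij}x_j(t),\qquad v_i(t+1)=\frac{\sum_jB_{ij}x_j(t)y_j(t)}{x_i(t+1)},\\
y_i(t+1)&=P_{Y_i}\Big(v_i(t+1)-\frac{\alpha(t)}{x_i(t+1)}\nabla f_i(y_i(t))\Big).
\end{aligned}\tag{12}$$
We allow any $\alpha(t)\ge0$ and any fixed positive $x(0)$ with sum $N$, such as $x_i(0)=1$. The output is the last iterate.

The new algorithm runs in epochs of $2\tau$ rounds. An epoch with step $a$ turns the points $y_i$ into points $y_i^+$ as follows.

**Start.** Agent $i$ draws an independent exponential key $\chi_i$ of rate $G_i$ and sets
$$z_i(0)=P_{Y_i}\Big(y_i-\frac{aG}{G_i}\nabla f_i(y_i)\Big),\qquad b_i(0)=0.\tag{13a}$$

**Rounds $\ell=0,\dots,2\tau-1$.** Each agent broadcasts $(z_i,b_i,\chi_i)$. Agent $i$ adopts the smallest key among its in-neighbors, itself included. Let $\mathcal N_i$ be the set of those that sent this key. It computes
$$\begin{aligned}
v_i&=\operatorname*{argmin}_{v\in\mathbb R^n}\max_{j\in\mathcal N_i}\big\{b_j(\ell)+\|v-z_j(\ell)\|^2\big\},\qquad z_i(\ell+1)=P_{Y_i}v_i,\\
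b_i(\ell+1)&=\max_{j\in\mathcal N_i}\big\{b_j(\ell)+\|v_i-z_j(\ell)\|^2\big\}+\|z_i(\ell+1)-v_i\|^2.
\end{aligned}\tag{13b}$$

**End.** Agent $i$ sets
$$y_i^+=\frac1\tau\sum_{\ell=\tau}^{2\tau-1}z_i(\ell).\tag{13c}$$

**Remark 2** The optimality condition in (13b) gives $v_i=\sum_jw_jz_j(\ell)$, where $w$ is a probability vector supported on the indices attaining the maximum. Hence (13) is an AP method. A round costs one projection and one quadratic program over a simplex with $|\mathcal N_i|$ vertices. The scalar $b_i$ certifies how much the squared distance to every feasible point has decreased.

Algorithm (13) is also defined on time-varying digraphs. A sequence of digraphs has *flooding time* $d$ if, from any starting round, every node can reach every other by a walk using one edge of each of the next $d$ graphs. If the union of any $L$ consecutive graphs is strongly connected, one can take $d=(N-1)L$.

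### 3.3 Convergence analysis

Lemma 4 verifies (7) for a round of push-sum. Lemma 5 describes an epoch of the new algorithm, and Lemma 6 deduces (7) for it. Theorem 1 then gives the upper bounds.

**Lemma 4** Suppose Assumptions 1 and 2 hold and $B_{ii}\ge\beta>0$ for all $i$. In algorithm (12), put $p=x/N$, $a_t=\alpha(t)/N$,
$$V_t(u)=\sum_ip_i(t)\|y_i(t)-u\|^2,\qquad s_t=P_Yy_1(t).$$
For $t\ge\Lambda$, inequality (7) holds with $K=8R^2\Lambda$. If also $a_t=0$, then $V_{t+1}(u)\le V_t(u)-\Delta(y(t))^2/\Lambda$ for $u\in Y$.

**Proof** Write $\Delta=\Delta(y(t))$ and $g_i=\nabla f_i(y_i(t))$. Since $\|v_i(t+1)-y_i(t)\|\le\Delta$, convexity and (10) give
$$\langle g_i,v_i(t+1)-u\rangle\ge f_i(s_t)-f_i(u)-3RG_i\Delta.$$
Column-stochasticity and (6) give
$$\sum_ip_i(t+1)\|v_i(t+1)-u\|^2\le V_t(u)-\Delta^2/\Lambda.$$
Using (1) and $p_i(t+1)\ge1/\Lambda$, we obtain
$$V_{t+1}(u)\le V_t(u)-\frac{\Delta^2}\Lambda-2a_t\big(f(s_t)-f(u)\big)+6a_tRG\Delta+\Lambda G^2a_t^2.$$
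This proves the last claim. For (7), use $6a_tRG\Delta\le\Delta^2/(2\Lambda)+18\Lambda R^2G^2a_t^2$ and $V_t(s_t)\le4R^2\Delta^2$. □

For algorithm (13), let $\kappa$ be any integer with $\kappa\ge H^-$ on a fixed digraph. On a sequence with flooding time $d$, let $\kappa=3d^2$. In both cases set $\tau=256\lceil R^2\rceil\kappa$. Note that $\tau\ge d$.

**Lemma 5** Suppose Assumptions 1 and 2 hold. Let $I$ be the agent that draws the smallest key in an epoch of (13). Put $y'=z_I(0)$ and $\eta=\operatorname{dist}(y',Y)$. Almost surely,
$$\max_i\|y_i^+-u\|\le\|y'-u\|\quad(u\in Y),\qquad\min_{u\in Y}\max_i\|y_i^+-u\|^2\le\frac{\eta^2}{16}.\tag{14}$$

**Proof** Put $q_j^\ell(u)=b_j(\ell)+\|u-z_j(\ell)\|^2$. With $w$ as in Remark 2,
$$\sum_jw_jq_j^\ell(u)=\max_{j\in\mathcal N_i}q_j^\ell(v_i)+\|u-v_i\|^2.$$
By (1), it follows that $q_i^{\ell+1}(u)\le\max_{j\in\mathcal N_i}q_j^\ell(u)$ for $u\in Y$. By induction, every agent holding the smallest key satisfies $q_i^\ell(u)\le\|u-y'\|^2$ on $Y$.

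From round $\tau$ on, all agents hold this key, and $\mathcal N_i$ contains all in-neighbors of $i$. Since $b_i\ge0$, this proves the first claim. Taking $u=P_Yy'$ shows also that $b_i(\ell)\le\eta^2$ for $\ell\ge\tau$.

For each edge $j\to i$ of a round $\ell\ge\tau$, (13b) gives
$$b_i(\ell+1)\ge b_j(\ell)+\tfrac12\|z_i(\ell+1)-z_j(\ell)\|^2.$$
Therefore *every* walk $i_\tau,\dots,i_{2\tau}$ along the available edges satisfies
$$\sum_{\ell=\tau}^{2\tau-1}\|z_{i_{\ell+1}}(\ell+1)-z_{i_\ell}(\ell)\|^2\le2\eta^2.\tag{15}$$
We claim that, for each pair $k\ne l$,
$$\sum_{\ell=\tau}^{2\tau-1}\|z_k(\ell)-z_l(\ell)\|^2\le4\kappa\eta^2.\tag{16}$$

On a fixed digraph, choose $F\in\mathcal C$, depending on the pair, with $r_F(k,l)\le H^-$. Average (15) over the stationary Markov chain that uses $j\to i$ with probability $F_{ij}$ at each step. Average it also over constant walks. This gives
$$\sum_\ell\sum_{i,j}F_{ij}\|z_i(\ell+1)-z_j(\ell)\|^2\le2\eta^2,\qquad\sum_\ell\sum_{i,j}F_{ij}\|z_i(\ell+1)-z_i(\ell)\|^2\le2\eta^2.$$
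Hence $\sum_\ell E_F(z(\ell))\le4\eta^2$, and (4) gives (16).

On a time-varying sequence, split the $\tau$ rounds into blocks of length $d$. Consider the constant walks at $k$ and at $l$, and a third walk that travels $k\to l$ and $l\to k$ in alternate blocks. Each difference $z_k(\ell)-z_l(\ell)$ is a signed sum of $2d$ distinct increments of these three walks in the block containing $\ell$. By Cauchy–Schwarz and (15), the left side of (16) is at most $2d^2\cdot3\cdot2\eta^2=4\kappa\eta^2$.

Finally, (16) and (13c) give $\Delta(y^+)^2\le4\kappa\eta^2/\tau$. Since $y_i^+\in Y_i$, inequality (10) proves the second claim. □

**Lemma 6** Suppose Assumptions 1 and 2 hold, and let $t$ count the epochs of (13). Put $\varrho_t(u)=\max_i\|y_i(t)-u\|^2$, let $s_t$ minimize $\varrho_t$ on $Y$, and set $U_t=\varrho_t(s_t)$. Then $V_t=\varrho_t+U_t$ satisfies (7) with $K=4$.

**Proof** Agent $i$ draws the smallest key with probability $G_i/G$. Thus (14) and (1) give
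$$\begin{aligned}
\mathbb E_t\varrho_{t+1}(u)&\le\varrho_t(u)-2a_t\sum_i\langle\nabla f_i(y_i(t)),y_i(t)-u\rangle+G^2a_t^2\\
&\le\varrho_t(u)-2a_t\big(f(s_t)-f(u)\big)+2Ga_t\sqrt{U_t}+G^2a_t^2.
\end{aligned}$$
Also $\eta\le\|y'-s_t\|\le\sqrt{U_t}+Ga_t$, so (14) gives $U_{t+1}\le(U_t+G^2a_t^2)/8$. Add these estimates and use $2Ga_t\sqrt{U_t}\le\frac38U_t+\frac83G^2a_t^2$. The result is
$$\mathbb E_tV_{t+1}(u)\le V_t(u)-U_t/2-2a_t\big(f(s_t)-f(u)\big)+4G^2a_t^2.$$
This implies (7), because $V_t(s_t)=2U_t$. □

**Theorem 1** Let $R\ge1$ and $\Phi\ge1$. In every dimension, with the explicit steps below, each of the classes (C) and (S) is solved

(1) by algorithm (12) in $O(R^2H(B)\Phi/\beta)$ rounds, if $B_{ii}\ge\beta>0$ for all $i$;

(2) by algorithm (13) with $\kappa=\lceil H^-\rceil$ in $O(R^2H^-\Phi)$ rounds on a fixed digraph;

(3) by algorithm (13) in $O(R^2d^2\Phi)$ rounds on any digraph sequence with flooding time $d$.

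The implied constants are absolute.

**Proof** Algorithm (12) begins with $\Lambda$ rounds of step zero. Both algorithms then run in stages. Write $\varrho(u)=\max_i\|y_i-u\|^2$ for the current points.

Suppose $\mathbb E\varrho(y^*)\le\bar D^2$ at the start of a stage. Use the steps of Lemma 3 with parameters $2\bar D$ and $\delta$. Lemmas 3, 4, and 6 provide $u\in Y$ with $\mathbb Ef(u)-f^*\le8G\bar D\delta$ and $\mathbb EV_M(u)\le16\bar D^2\delta^2$.

For (13), we have $\varrho(u)\le V_M(u)$. For (12), append $\Lambda$ rounds of step zero. By Lemma 4, one of them has $\Delta^2\le V_M(u)$, and at that time some agent is within $\sqrt{V_M(u)}$ of $u$. Then $\varrho(u)\le4V_M(u)$, and rounds of step zero do not increase $\varrho(u)$.

For either algorithm, the stage therefore ends with
$$\mathbb E\varrho(u)\le64\bar D^2\delta^2,\qquad\mathbb E\max_i\operatorname{err}(y_i)\le24G\bar D\delta.\tag{17}$$
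The second bound uses $\operatorname{err}(y_i)\le f(u)-f^*+2G\|y_i-u\|$. For $\delta\le1$, the stage takes $O(R^2\Lambda/\delta^2)$ rounds of (12), or $O(\tau/\delta^2)$ rounds of (13).

For (C), use one stage with $\bar D=D$ and $\delta=1/(24\sqrt\Phi)$.

For (S), strong convexity gives $\operatorname{diam}X\le2G/\mu$. In stage $k=0,1,\dots$, take $\bar D_k=2^{1-k}G/\mu$ and $\delta_k=2^{-k-7}$. Since $\|u-y^*\|^2\le2(f(u)-f^*)/\mu$, this stage ends with
$$\mathbb E\varrho(y^*)\le128\bar D_k^2\delta_k^2+32G\bar D_k\delta_k/\mu\le\bar D_k^2/4=\bar D_{k+1}^2,$$
as the next stage requires. By (17), its expected error is at most $4^{-k}G^2/\mu$. Stop after the first stage with $4^k\ge\Phi$. Then $\sum_k\delta_k^{-2}=O(\Phi)$. □

### 3.4 Lower bounds and exact complexity

Fix a run of an AP method with $T$ rounds, and one of its outputs. Trace the output backward at random: from a point created by (11), move to $z_k$ with probability $w_k$, until an initial point is reached. Read forward, the owners of these points form a walk with at most $T$ non-loop edges. For $i\ne j$, let $J_{ij}$ be the expected number of uses of $j\to i$, and put $J_{ii}=0$. We call $J$ the *usage matrix* of the output.

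The hard instance consists of thin triangles that share an edge, like the pages of a book. Let $R\ge2$ and $0<\sigma\le1/10$, and let $\phi\in[0,1]^N$ take both the values $0$ and $1$. Write points of $\mathbb R^4$ as $y=(h,\xi)$ with $\xi\in\mathbb R^3$. Define
$$\begin{gathered}
\vartheta_i=6\phi_i/R,\qquad e_i=(1,\cos\vartheta_i,\sin\vartheta_i)/\sqrt2,\\
Y_i=\{(h,\rho e_i):\ 0\le\rho\le\sigma h,\ h+\sigma\rho\le1\}.
\end{gathered}\tag{18}$$
All agents start at $(1,0)$. The $f_i$ are positive multiples of their sum $f$, which is one of
$$f^C(y)=\sigma h-\sqrt2\,\xi_1,\qquad f^S(y)=\frac\sigma2\|y\|^2-\sqrt2\,\xi_1.$$

**Lemma 7** Both instances satisfy Assumptions 1 and 2 with $G=2$, regularity constant $R$, and $\operatorname{diam}X\le2$. In every run of an AP method, an output with $E_J(\phi)\le R^2/(36\sigma^2)$ has error at least $\sigma/10$.

**Proof** The vertices of the triangles lie in the unit ball. Hence $\operatorname{diam}X\le2$ and $\|\nabla f\|\le\sigma+\sqrt2\le2$ on $X$.

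Put $c_{ij}=\langle e_i,e_j\rangle=\cos^2((\vartheta_i-\vartheta_j)/2)$. For each $i$, some $k$ has $|\phi_i-\phi_k|\ge1/2$, so $|\vartheta_i-\vartheta_k|/2\in[3/(2R),3/2]$. The distance from $(h,\rho e_i)\in Y_i$ to the plane of $Y_k$ is then
$$\rho\sqrt{1-c_{ik}^2}\ge\rho\sin\frac{|\vartheta_i-\vartheta_k|}2\ge\rho\sin\frac3{2R}\ge\frac\rho R.$$
Thus $Y=\{(h,0):0\le h\le1\}$. The distance from $(h,\rho e_i)$ to $Y$ is $\rho$, so (9) holds. Also $f^*=0$.

In the plane of $Y_i$, use the coordinates
$$m=h+\sigma\rho,\qquad\nu=\rho-\sigma h.$$
They are orthogonal and have the same scale, and
$$Y_i=\{m\le1,\ \nu\le0,\ \sigma m+\nu\ge0\}.$$
Projection onto $Y_i$ may be performed by first projecting onto this plane. The latter projection sends $(h,\rho e_j)$ to $(h,c_{ij}\rho e_i)$, so it maps $X$ into $Y_i$.

We show that a gradient step never decreases $m$. The projection of $-\nabla f^C$ onto the plane has coordinates $(m,\nu)=(0,1+\sigma^2)$. If $y\in X$ projects to $(m'',\nu'')\in Y_i$, then $-\nabla f^S(y)$ projects to $(\sigma(1-m''),1-\sigma\nu'')$. All these coordinates are nonnegative.

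Now let $(m',\nu')\in Y_i$ be the projection onto the plane of the average in (11). Subtracting $g$ gives a point $(\tilde m,\tilde\nu)$ with $\tilde m\ge m'$ and $\tilde\nu\ge\nu'$. Its projection onto the quadrant $\{m\le1,\nu\le0\}$ is $(\min\{\tilde m,1\},\min\{\tilde\nu,0\})$. This point still dominates $(m',\nu')$. It therefore lies in $Y_i$ and is the new point. Hence the new point has $m\ge m'$.

Suppose $z_k$ is owned by agent $j_k$ and has coordinates $m_k,\rho_k$ in that agent's plane. Since $\rho_k\le\sigma$ and $1-c_{ij}\le9(\phi_i-\phi_j)^2/R^2$,
$$m\ge m'=\sum_kw_k\big[m_k-\sigma(1-c_{ij_k})\rho_k\big]\ge\sum_kw_k\Big[m_k-\frac{9\sigma^2}{R^2}(\phi_i-\phi_{j_k})^2\Big].$$
The initial points have $m=1$. Iterating along the backward trace, the output satisfies
$$m\ge1-\frac{18\sigma^2}{R^2}E_J(\phi)\ge\frac12.$$
Its first coordinate is therefore $h\ge1/(2+2\sigma^2)$, and its error is at least $f(h,0)\ge\sigma h^2/2\ge\sigma/10$. □

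**Theorem 2** Let $R\ge2$, $n\ge4$, and $\Phi\ge10^6$. Solving either (C) or (S) requires more than $10^{-6}R^2H\Phi$ rounds, where

(1) $H=H(B)$ for algorithm (12), with any weight matrix $B$ and any nonnegative steps, even adaptive and agent-dependent ones;

(2) $H=H^+$ for any prescheduled AP method;

(3) $H=H^-$ for any AP method, deterministic or randomized.

**Proof** In each case we find $\phi\in[0,1]^N$, taking the values $0$ and $1$, such that every run with $T$ rounds has an output with
$$E_J(\phi)\le1+T/H.\tag{19}$$

(1) Choose the output agent with distribution $p(T)=x(T)/N$. The backward trace then uses $j\to i$ in round $t$ with probability $B_{ij}p_j(t)$. By Lemma 2(1), the mean usage matrix is at most $(T+H)F^B$ entrywise. Let $\phi$ be the minimizer in (3) for a pair attaining $H(B)$. Then (19) holds for some agent.

For the other two cases, close each traced walk by a path of at most $d$ edges and pad it with loops. This shows that
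$$J\le(T+d)F\quad\text{for some }F\in\mathcal C.$$
Recall also that $d\le H^-\le H^+$.

(2) Here $J$, and hence $F$, does not depend on the instance. Some pair has $r_F(k,l)\ge H^+$. Its minimizer $\phi$ in (3) satisfies (19).

(3) Fix a pair attaining $H^-$. The energy is convex in $\phi$ and linear in $F$, and both range over compact convex sets. The minimax theorem gives
$$\min_\phi\max_{F\in\mathcal C}E_F(\phi)=\max_{F\in\mathcal C}\min_\phi E_F(\phi)=1/H^-,$$
where $\phi$ is constrained as in (3). A minimizing $\phi$ satisfies (19) for every run and every output.

Now put $\sigma=100/\sqrt\Phi\le1/10$, and suppose $T\le10^{-6}R^2H\Phi$. Then
$$1+\frac TH\le1+\frac{R^2}{100\sigma^2}\le\frac{R^2}{36\sigma^2},$$
so Lemma 7 applies. Multiply the sets and initial points by $\lambda>0$, replace $f$ by $(G\lambda/2)f(\cdot/\lambda)$, and give agent $i$ the fraction $G_i/G$ of it. This preserves $R$ and the form (11), and the error is at least $G\lambda\sigma/20$.

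For (C), use $f^C$ and $\lambda=D/2$. The error is at least $GD\sigma/40>\varepsilon$.

For (S), use $f^S$ and $\lambda=G\sigma/(2\mu)$. The objective is $\mu$-strongly convex, and the error is at least $G^2\sigma^2/(40\mu)>\varepsilon$.

For $n>4$, embed these instances in $\mathbb R^n$. □

**Theorem 3** Let $\mathcal G$ be any strongly connected digraph, and let $R\ge2$, $n\ge4$, and $\Phi\ge10^6$. The least number of rounds that solves (C), or (S), is

(1) $\Theta(R^2H(B)\Phi)$ for algorithm (12) with a given $B$ satisfying $B_{ii}\ge\beta>0$, with constants depending only on $\beta$;

(2) $\Theta(R^2H^+\Phi)$ over all prescheduled AP methods, attained by (12) with one fixed matrix;

(3) $\Theta(R^2H^-\Phi)$ over all AP methods, attained by (13).

In (2) and (3) the constants are absolute. If all edges are bidirectional, then $H^-=2d^2$.

**Proof** Combine Theorems 1 and 2. For (2), use the matrix of Lemma 1(3). The last statement follows from Lemma 1(2), since $d_0=d$. □

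## 4 Examples

The following comparisons hold under the hypotheses of Theorem 3.

**Column-stochastic and row-stochastic weights.** Let $A$ be irreducible and row-stochastic, with stationary vector $\pi$. The row-stochastic projected iteration with steps $a_t/\pi_i$ is algorithm (12) with $B=\operatorname{diag}(\pi)A\operatorname{diag}(\pi)^{-1}$ and $x(0)=N\pi$. So when $\pi$ is known, Theorem 3 applies with the flow $\pi_iA_{ij}$.

Consider the edges $i\to i+1$ for $i<N$ and $i\to1$ for $i\ge2$. Let each agent keep weight $1/2$ and divide the rest equally, among out-neighbors for push-sum and among in-neighbors for the row-stochastic method.

For push-sum, $\pi_{i+1}=\pi_i/2$ for $2\le i<N$, so $H(B)\ge2^{N-2}$. Every step-size rule is therefore exponentially slow. This happens despite rapid mixing: all entries in the first row of $B$ are at least $1/4$, so $B$ contracts total variation distance by a factor of at most $3/4$.

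For the row-stochastic chain, $\pi_1=2/(N+2)$. Each edge into node $1$ from another node carries flow $1/((N+2)(N-1))$, so $H\le4(N+2)(N-1)$. Reversing all edges exchanges the two conclusions. Thus either type of weights can be exponentially faster than the other, and the advantage observed by Xu et al. (2023) depends on the network.

**The gain from state-dependent weights.** On the bidirectional hypercube, $H^+\ge N$, whereas $H^-=2(\log_2N)^2$. Algorithm (13) improves on every prescheduled method by a factor of order at least $N/\log^2N$.

**The directed ring.** Lemma 1 gives $2\lfloor N/2\rfloor^2\le H^-\le H^+\le8N^2$. A token visits all constraints in $N$ rounds, yet every AP method needs $\Omega(R^2N^2\Phi)$ rounds. In particular, the factor $d^2$ in Theorem 1(3) cannot be improved within the class.

## 5 Conclusions

Under constraint regularity, the round complexity of averaging and projection methods is governed by effective resistance. We determined it for given push-sum weights with self-weights bounded below, for the best prescheduled weights, and for the best state-dependent weights. A local rule attains the last optimum on every strongly connected digraph and remains polynomial on time-varying ones.

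The lower bounds require $R\ge2$ and $n\ge4$ and concern AP methods only. They do not cover extrapolation, dual corrections, or forwarding a point without projecting it; any faster method must use some operation outside Definition 1. The upper bounds use known problem parameters, and the guarantee for (13) holds in expectation. It remains open whether the same bounds can be reached without tuning or randomness.

## References

Bubeck S, Lee YT, Singh M, 2015. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187.

Drusvyatskiy D, Fazel M, Roy S, 2018. An optimal first order method based on optimal quadratic averaging. *SIAM J Optim*, 28(1):251-271.

Lau LC, Tung KC, Wang R, 2022. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. arXiv:2211.09776.

Liang L, Huang X, Xin R, Yuan K, 2023. Understanding the influence of digraphs on decentralized optimization: effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928.

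Lin Y, Liu J, 2022. Subgradient-push is of the optimal convergence rate. arXiv:2203.16623.

Mai VS, Abed EH, 2019. Distributed optimization over directed graphs with row stochasticity and constraint regularity. *Automatica*, 102:94-104.

Mosk-Aoyama D, Shah D, 2008. Fast distributed algorithms for computing separable functions. *IEEE Trans Inform Theory*, 54(7):2997-3007.

Nedić A, Liu J, 2014. Lyapunov approach to consensus problems. arXiv:1407.7585.

Nedić A, Olshevsky A, 2015. Distributed optimization over time-varying directed graphs. *IEEE Trans Autom Contr*, 60(3):601-615.

Nedić A, Ozdaglar A, Parrilo PA, 2010. Constrained consensus and optimization in multi-agent networks. *IEEE Trans Autom Contr*, 55(4):922-938.

Notarstefano G, Bullo F, 2011. Distributed abstract optimization via constraints consensus: theory and applications. *IEEE Trans Autom Contr*, 56(10):2247-2261.

Scaman K, Bach F, Bubeck S, et al., 2019. Optimal convergence rates for convex distributed optimization in networks. *J Mach Learn Res*, 20(159):1-31.

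Wu H, Yin C, Dai Y, Wang L, 2026. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992.

Xu Q, Yu C, Yuan X, Wei M, Liu H, 2023. Distributed optimization based on improved push-sum framework for optimization problem with multiple local constraints and its application in smart grid. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2200596

Yarmoshik D, Nguyen NT, Rogozin A, Gasnikov A, 2026. Decentralized optimization with mixed affine constraints. arXiv:2602.04479.

Yu WW, Liu HZ, Zheng WX, et al., 2021. Distributed discrete-time convex optimization with nonidentical local constraints over time-varying unbalanced directed graphs. *Automatica*, 134:109899.

Zamani M, Glineur F, 2023. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

Zimmermann J, Tatarenko T, Willert V, et al., 2020. Projected push-sum gradient descent-ascent for convex optimization with application to economic dispatch problems. Proc 59th IEEE Conf on Decision and Control, p.542-547.
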